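# From global coherence back to connectivity: Which correlations determine a linear network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the wiring of a network be recovered from the fluctuations of its total activity? We study stable linear stochastic networks whose nodes share a known response kernel and known baseline statistics. The only data are the exact network-averaged spectrum and polyspectra, and the nodes carry no labels.

We prove three results. First, a real connection matrix is determined by these data if and only if it is observable from the summed activity, and fifth order then suffices. Second, if weights are integer multiples of a known unit $w$, the power spectrum alone determines a dense directed random network with high probability. Connections, including self-connections, are independent and may have heterogeneous probabilities. This holds for all but countably many $w$, and for every $w$ if the kernel is rational with a positive delay. Third, for almost every real connection matrix on at least six nodes, fourth order suffices for every kernel. Among rational kernels with an optional delay, the least sufficient order is exactly four for the Ornstein–Uhlenbeck kernel and exactly three for all others.

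## I. Introduction

Many measurements of a network record a single sum over its nodes. A field potential or a pooled spike train shows how strongly the nodes fluctuate together, but not which node did what. Here we ask how much of the architecture survives in such a signal.

The forward problem is well understood for linear interactions. Correlations are sums over paths [2, 3]. Hu, Trousdale, Josić and Shea-Brown [1] showed that the network average of the $k$th order correlations depends on one family of motifs, made of $k$ chains that leave a common node. Later work treated higher order correlations of point processes [4] and population responses [5].

The authors of [1] closed with the inverse problem. They suggested that higher order coherence would restrict the possible architectures, and asked which assumptions make the solution unique. Reconstruction methods such as [6–8] do not settle this, since they use signals from identified nodes.

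The closest uniqueness theorems come from graph theory. The walk counts of the individual vertices determine almost every undirected graph [10, 11]. Xiang [13] recently proved that almost all undirected graphs are determined by their generalized spectrum, a problem studied by Wang and Xu [12]. These results do not cover directed networks. They also start from graph invariants, whereas a polyspectrum reveals only certain mixtures of motif counts.

This leaves three questions. Which networks are determined by their global coherence? Can pairwise coherence ever be enough? When it is not, what order is needed?

We answer them for the model of [1]. The table gives the order of coherence that determines a network up to relabeling. Entries marked "exactly" have matching lower bounds.

| Networks | Any kernel | Rational, with delay | Rational of degree $\ge2$, no delay | Ornstein–Uhlenbeck |
|---|---|---|---|---|
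| Every observable network (Sec. III) | $\le5$ | $\le3$ | $\le5$ | $\le5$ |
| Dense random, integer weights (Sec. IV) | $2^*$ | $2$ | $2^*$ | $2^*$ |
| Almost all real weights, $N\ge6$ (Sec. V) | $3$ or $4$ | exactly $3$ | exactly $3$ | exactly $4$ |

$^*$For all but countably many coupling strengths. Order four suffices at the others.

The last two rows are the main results. The second row rests on a theorem about random matrices over all fields at once, and the third on the geometry of tensor decompositions.

## II. Network-wide coherence in linear networks

### A. The model

As in [1], the activities of $N$ nodes satisfy

$$y_i=x_i+A*\sum_j W_{ij}y_j .$$

The baselines $x_i$ are independent, identically distributed stationary processes. The *kernel* $A$ is a nonzero real integrable function that vanishes for $t<0$.

The transform $\tilde A(\omega)=\int A(t)e^{-i\omega t}dt$ is continuous and tends to zero at infinity. It is the boundary value of a bounded nonconstant analytic function on a half-plane. By the boundary uniqueness theorem for such functions, every level set of $\tilde A$ has measure zero.

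The kernel is *rational with delay* $\Delta\ge0$ if $\tilde A(\omega)=e^{-i\omega\Delta}R(i\omega)$, where $R$ is rational, vanishes at infinity, and has its poles in $\operatorname{Re}s<0$. The Ornstein–Uhlenbeck (OU) kernel is the case in which $\Delta=0$ and $R$ has degree one.

Every network we consider is *stable*, meaning that the spectral radius of $\tilde A(\omega)W$ is below one for all $\omega$.

### B. Coherence and motif moments

Let $\mathbf 1$ be the all-ones vector, and define

$$v_n=(W^T)^n\mathbf 1,\qquad h(a)=(I-aW^T)^{-1}\mathbf 1=\sum_{n\ge0}a^nv_n,\qquad G_k(a_1,\dots,a_k)=\sum_{j=1}^N\prod_{i=1}^kh_j(a_i).$$

The rational function $G_k$ generates the $k$-branch motif moments $\mu$ of [1]. If $W=wW^0$, its coefficient of $a_1^{n_1}\cdots a_k^{n_k}$ is $N(Nw)^{n_1+\dots+n_k}\mu_{n_1,\dots,n_k}$.

Let $S_{x[k]}$ be the polyspectrum of one baseline, and $\langle S_{y[k]}\rangle$ the average cross-polyspectrum over all $k$-tuples of nodes. Since $\tilde y=(I-\tilde AW)^{-1}\tilde x$ and cumulants are multilinear, the *network-wide coherence of order $k$* is

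$$c_k:=N^k\,\frac{\langle S_{y[k]}\rangle}{S_{x[k]}}=G_k\big(\tilde A(\omega_1),\dots,\tilde A(\omega_k)\big),\qquad \omega_1+\dots+\omega_k=0. \tag{1}$$

This is the normalized polyspectrum of the single signal $\sum_iy_i$. Whenever we use $c_k$, we assume that $S_{x[k]}$ is known and nonzero on a dense set of frequencies. For $k\ge3$ this requires non-Gaussian baselines.

We say that data *determine* $W$ if every network with the same kernel and the same data is $\Pi W\Pi^T$ for a permutation matrix $\Pi$. The size $N$ is always determined, since $c_k\to N$ as all frequencies grow. Primes will denote quantities of a competing network.

The frequencies in Eq. (1) are constrained, so $c_k$ may carry less information than $G_k$. The following lemma gives three ways to recover $G_k$.

**Lemma II.1.**

1. For every kernel, $c_{k+2}$ determines $G_1,\dots,G_k$.
2. For a rational kernel with delay $\Delta>0$, $c_k$ determines $G_k$ for every $k\ge2$.
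3. For every kernel there is a countable set $E$ such that, for nonzero $w\notin E$, $c_2$ determines $G_2$ among networks $wW^0$ with $W^0$ an integer matrix. In case 2 we may take $E=\emptyset$.

The proof is in Appendix A.

## III. Which networks are determined by their coherence?

Call $W$ *observable* if $v_0,\dots,v_{N-1}$ form a basis of $\mathbb R^N$. This is Kalman's condition for the output $\sum_iy_i$. The next lemma combines two classical ideas: uniqueness of minimal realizations, and the removal of a rotation by a higher cumulant, as in independent component analysis [9].

**Lemma III.1.** Let $W$ be observable. Then $G_2'=G_2$ if and only if $W'=QWQ^T$ for an orthogonal $Q$ with $Q\mathbf 1=\mathbf 1$. If $G_3'=G_3$, then $W'$ is a relabeling of $W$.

*Proof.* The equality $G_2'=G_2$ says that $v_n'\cdot v_m'=v_n\cdot v_m$ for all $n,m$. It clearly holds if such a $Q$ exists.

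Conversely, define $Q$ by $Qv_n=v_n'$ for $n<N$. Then $Q$ is orthogonal and fixes $\mathbf 1$. For any $n$, the vector $Qv_n-v_n'$ is orthogonal to the basis $v_0',\dots,v_{N-1}'$, so it vanishes. Hence $QW^T=W'^TQ$.

If $G_3'=G_3$, then $G_2'=G_2$ by setting $a_3=0$. Moreover $Q$ preserves the form $\sum_jx_jy_jz_j$. Each column $q$ of $Q$ then has $\sum q_j^3=\sum q_j^2=1$, so it is a coordinate vector. ∎

**Theorem III.2.** For every kernel, a real stable $W$ is determined by its coherence at all orders if and only if it is observable. In that case $c_5$ determines $W$. For a rational kernel with positive delay, so does $c_3$.

*Proof.* Sufficiency follows from Lemmas II.1 and III.1. If $W$ is not observable, the Cayley–Hamilton theorem gives a real $z\ne0$ orthogonal to every $v_n$. For small $\epsilon$ the networks $W+\epsilon zz^T$ are stable and have the same vectors $v_n$. Only finitely many of them are relabelings of $W$. ∎

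Heterogeneity complicates the forward problem in [1], but it helps here. Fix any off-diagonal weights. As a polynomial in the diagonal entries, $\det[v_0,\dots,v_{N-1}]$ has the Vandermonde determinant as its top-degree part. Every wiring is therefore observable for almost every choice of self-couplings.

## IV. Pairwise coherence and discrete weights

By Lemma III.1, pairwise coherence cannot detect a rotation of the network that fixes $\mathbf 1$. We show that discrete weights typically exclude every such rotation except the relabelings.

Fix $\delta\in(0,1/2]$ and $d_0\ge0$, and let

$$W^0=D+\xi. \tag{2}$$

Here $D$ is any integer matrix with $|D_{ij}|\le d_0$. The $N^2$ entries $\xi_{ij}$ are independent Bernoulli variables with means $p_{ij}\in[\delta,1-\delta]$.

The choice $D=0$ includes directed Erdős–Rényi networks and stochastic block networks, with self-connections allowed. Setting a column of $D$ to $-1$ makes that node inhibitory.

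**Theorem IV.1.** There is $c=c(\delta,d_0)>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN^{1/3}}$. For every kernel and every $w\neq0$ with $W=wW^0$ stable, among all networks whose weights are integer multiples of $w$:

1. $c_2$ determines $W$ if $w$ lies outside the countable set $E$ of Lemma II.1. For a rational kernel with positive delay this covers every $w$.
2. $c_4$ determines $W$ for every $w$.

The competing network may have arbitrary integer entries and need not resemble a sample from Eq. (2). Part 1 applies to Gaussian networks.

The proof uses two properties of $M=(W^0)^T$.

**Proposition IV.2.** With probability at least $1-e^{-cN^{1/3}}$, the vectors $\mathbf 1,M\mathbf 1,\dots,M^{N-1}\mathbf 1$ span $\mathbb R^N$.

**Proposition IV.3.** With probability at least $1-e^{-cN^{2/5}}$, there is no field $\mathbb F$ over which $M$ and $M^T$ have a common invariant subspace other than $0$ and $\mathbb F^N$.

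They are proved in Appendices B and C. The second is the main step. Its difficulty is that all characteristics must be handled at once, with only one random bit per entry.

*Proof of Theorem IV.1.* Assume that both properties hold. Let $W'=wM'^T$, with $M'$ an integer matrix, have the same data. Lemma II.1 gives $G_2'=G_2$ in both parts. By Lemma III.1, $M'=QMQ^T$ with $Q$ orthogonal and $Q\mathbf 1=\mathbf 1$. Transposing gives $M'^T=QM^TQ^T$.

Let $\Gamma\subseteq\mathbb Z^N$ be the group generated by $\mathbf 1$ and its images under all products of $M$ and $M^T$. The matrix $Q$ sends each generator to the corresponding vector for $M'$, so $Q\Gamma\subseteq\mathbb Z^N$.

Modulo any prime $q$, the image of $\Gamma$ is a nonzero common invariant subspace, so it is all of $\mathbb F_q^N$. The finitely generated group $\mathbb Z^N/\Gamma$ is thus divisible by every prime, and hence trivial.

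So $Q$ is an integer orthogonal matrix that fixes $\mathbf 1$. It is therefore a permutation matrix. ∎

Passing from orthogonal matrices to subspaces modulo primes is the approach of [12, 13] for undirected graphs. Our proof of Proposition IV.3 uses a source of randomness that those graphs lack, namely the orientation of one-way connections.

## V. Higher order correlations and continuous weights

With arbitrary real weights the rotations remain, and higher orders are needed. One might expect third order to suffice, since $G_3$ determines every observable network. This fails for the OU kernel, which is the standard example.

**Theorem V.1.** Let $N\ge6$. The following hold for Lebesgue-almost every stable $W\in\mathbb R^{N\times N}$, with all real stable networks as competitors.

1. For every kernel, $c_4$ determines $W$ and $c_2$ does not.
2. For every rational kernel with delay $\Delta\geq 0$, other than the OU kernel, $c_3$ determines $W$.
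3. For the OU kernel, $W$ lies on a manifold of dimension at least $N(N-5)/2$ on which $c_2$ and $c_3$ are both constant.

The exceptional null set may depend on the kernel.

To prove uniqueness we write the polyspectrum as a sum of $N$ points on an algebraic variety, one point per node. We then show that the tangent spaces at these points span a space that is tangent nowhere else. This is the contact locus method of Chiantini, Ciliberto and Ottaviani [19, 20]. The new step is a choice of points at which the locus can be computed despite the frequency constraint. Uniqueness is proved in Appendix D, and the negative statements in Appendix E.

For linear stochastic differential equations, neither the time constant nor the noise law has to be known.

**Corollary V.2.** Let $N\ge6$. Consider stationary $N$-dimensional systems $dy=By\,dt+d\eta$, where all eigenvalues of $B$ have negative real part. The $\eta_i$ are independent copies of a non-Gaussian Lévy process with finite fourth moment.

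For almost every $B$, the fourth order polyspectrum of $\sum_iy_i$ determines $B$ up to relabeling among all such systems. The second and third order spectra together do not, even when the noise law is known.

*Proof.* Take $A(t)=e^{-nt}$ for $t\ge0$, and $W=B+nI$. Any two given systems are stable in our sense for large integers $n$. The order $k$ polyspectrum of the sum is $\kappa_k\,c_k\prod_i\tilde A(\omega_i)$, where $\kappa_k$ is the $k$th cumulant of $\eta_1(1)$.

The Lévy measure is nonzero, so $\kappa_4>0$. Since $c_4\to N$ at high frequency, the data determine $\kappa_4$, and then $c_4$. Apply Theorem V.1 and take the union of its null sets over $n$. ∎

## VI. Conclusion

Averaging over all nodes loses much less than the short list of contributing motifs suggests. In the linear model, observability is the exact condition for the inverse problem of [1] to have a unique solution. Pairwise coherence typically suffices for dense random networks with discrete weights, outside a countable set of couplings. For almost all continuous weights on at least six nodes, the required order is three or four, depending on the node dynamics.

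These are uniqueness theorems for exact data. They give no bound on the recording time, and we expect reconstruction to be badly conditioned for large $N$.

Two cases remain open. Theorem IV.1 does not treat sparse networks. It also leaves open whether $c_2$ suffices at the exceptional couplings, which for $A(t)=e^{-t/\tau}$ include every rational value of $w\tau$.

## Appendix

In Appendices B and C, $N$ is large, and $c,C$ are positive constants that depend only on $\delta$ and $d_0$. Since Eq. (2) is preserved by transposition, we write $M=D+\xi$ there.

### A. Proof of Lemma II.1

*Part 1.* Fix $\omega_1,\dots,\omega_k$ and let $\omega_{k+1}\to\infty$, so that $\omega_{k+2}\to-\infty$. Since $h_j(0)=1$, the function $c_{k+2}$ tends to $G_k(\tilde A(\omega_1),\dots,\tilde A(\omega_k))$. These $k$ frequencies are unconstrained, and $\tilde A$ takes infinitely many values. This determines the rational function $G_k$. Setting variables to zero gives the lower orders.

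*Part 2.* After clearing denominators, it suffices to show that no nonzero polynomial vanishes at all the points $(\tilde A(\omega_1),\dots,\tilde A(\omega_k))$ with $\sum\omega_i=0$.

The monomial with exponent vector $n$ equals $e^{-i\Delta\,n\cdot\omega}$ times a rational function. On the hyperplane $\sum\omega_i=0$, two of these exponentials agree only when their exponent vectors differ by a multiple of $(1,\dots,1)$. Distinct exponentials are linearly independent over the rational functions, so each class of monomials sums to zero separately.

Such a sum is a nonzero factor times a polynomial in $\prod_iR(i\omega_i)$. This product is continuous, is not identically zero, and tends to zero at infinity. It therefore takes infinitely many values, and all coefficients vanish.

*Part 3.* Let $E$ be the set of $w\neq0$ for which some nonzero integer polynomial $P$ satisfies

$$P\big(w\tilde A(\omega),\,w\overline{\tilde A(\omega)}\big)=0\quad\text{for all }\omega. \tag{3}$$

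If $c_2'=c_2$ but $G_2'\ne G_2$, clearing denominators shows that $w\in E$. It remains to show that each $P$ allows only finitely many $w$.

The curve $\tilde A(\mathbb R)$ is not contained in finitely many lines through $0$. To see this, note that the Laplace transform of $A$ maps the open right half-plane onto a bounded open set whose boundary lies in $\tilde A(\mathbb R)\cup\{0\}$. Start from a point of this set that lies off the lines, and move radially outward. This reaches a boundary point that lies off the lines.

A nonzero homogeneous part of $P$, evaluated at $(z,\bar z)$, vanishes only on finitely many such lines. So for some $\omega$, the left side of Eq. (3) is a nonzero polynomial in $w$. ∎

### B. Proof of Proposition IV.2

Controllability of directed Erdős–Rényi graphs was studied in [14]. We give a direct argument for heterogeneous probabilities. Its low-degree case follows O'Rourke and Wood [15].

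We use the following result of Bourgain, Vu and Wood [16], in the form stated in [15, Theorem 2.3]. Suppose an $N\times N$ matrix has independent entries in a set of complex numbers of bounded cardinality, and no entry takes any value with probability above $q<1$. Then it is singular with probability at most $(\sqrt q+o(1))^N$. The error term depends only on $q$ and the cardinality.

If the vectors $M^n\mathbf 1$ do not span, their orthogonal complement is invariant under $M^T$. So there are a complex vector $u\ne0$ and a number $\lambda$ with

$$u^T(\lambda I-M)=0,\qquad u^T\mathbf 1=0.$$

The number $\lambda$ is an algebraic integer whose conjugates have modulus at most $(d_0+1)N$. Put $m=\lfloor N^{1/3}\rfloor$.

*Degree at most $m$.* The minimal polynomial of $\lambda$ has coefficients bounded by $(CN)^m$, so there are at most $e^{Cm^2\log N}$ possible values of $\lambda$. By the quoted bound, each is an eigenvalue with probability at most $e^{-cN}$. The total is exponentially small.

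*Degree above $m$.* The $N+1$ columns of $[\lambda I-M\mid\mathbf 1]$ are dependent, and $\mathbf 1\neq0$. Hence some column $j\le N$ lies in the span of the others.

Let $B_j(x)$ be $xI-M$ with column $j$ replaced by $\mathbf 1$. Then $B_j(\lambda)$ is singular. Each of its nonzero left null vectors also annihilates column $j$ of $\lambda I-M$, and so is a left eigenvector of $M$.

Fix $j$ and condition on the other columns of $M$. The polynomial $\det B_j(x)=(\operatorname{adj}(xI-M)\mathbf 1)_j$ is now known, and is monic of degree $N-1$. For each root $\lambda$ of degree above $m$, fix a nonzero left null vector $u\in\mathbb Q(\lambda)^N$ of $B_j(\lambda)$.

Suppose that $u^TM=\lambda u^T$ is possible. Then the rational span of the entries of $u$ is closed under multiplication by $\lambda$, so it equals $\mathbb Q(\lambda)$. Thus $u$ has $m$ rationally independent entries. The equation $\sum_iu_iM_{ij}=\lambda u_j$ then fixes the corresponding $m$ entries of column $j$ in terms of the rest. It has probability at most $(1-\delta)^m$.

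Summing over $j$ and $\lambda$ gives at most $N^2(1-\delta)^m$. ∎

### C. Proof of Proposition IV.3

We show that a common invariant subspace would allow many random bits to be described by a few algebraic parameters. The tool is a bound on zero patterns. It is due to Rónyai, Babai and Ganapathy [17] for one field, and to Nelson [18] for all fields together. We prove the version we need.

**Lemma C.1.** Let $F_1,\dots,F_m$ be integer polynomials in $d$ variables. Suppose each has degree at most $\ell$, and coefficients whose absolute values sum to at most $2^\ell$. As $\mathbb F$ ranges over all fields and $\theta$ over $\mathbb F^d$, the set $\{i:F_i(\theta)\ne0\}$ takes at most $(m\ell+1)^{d+1}$ values.

*Proof.* List the sets as $T_1,T_2,\dots$ in order of nonincreasing size, and put $P_t=\prod_{i\in T_t}F_i$. At a point realizing $T_t$, the polynomial $P_t$ is nonzero and all earlier ones vanish. So the lattices generated by $P_1,\dots,P_t$ increase strictly with $t$.

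These lattices lie in $\mathbb Z^n$ with $n=(m\ell+1)^d$, and each generator has length at most $2^{m\ell}$. At most $n$ steps raise the rank, and each multiplies the covolume by at most $2^{m\ell}$. Every other step at least halves the covolume, which is never below one. There are therefore at most $n+nm\ell$ steps. ∎

Our polynomials will be built from determinants and matrix powers of order at most $N$. They have $m,\ell\le N^C$, so the bound is $N^{C(d+1)}$.

We also use a standard fact. Over any field, a symmetric matrix of rank $t$ has an invertible principal submatrix of size $t$.

**Step 1: the symmetric part.** Put

$$H=M+M^T,\qquad r=\lfloor N^{1/5}\rfloor,\qquad n=\lfloor N/(4r)\rfloor.$$

Call a pair $\{i,j\}$ with $i\ne j$ *free* if $\xi_{ij}+\xi_{ji}=1$. Pairs are free independently, with probabilities in $[\delta,1-\delta]$. Given $H$, all that remains random is one independent bit per free pair. Each value of such a bit has probability at most $1-\delta^2$.

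Let $e(I,J)$ count the free pairs between disjoint sets $I$ and $J$. With probability at least $1-e^{-cr^2}$:

- (a) Every node lies in at least $\delta N/2$ free pairs.
- (b) $e(I,J)\ge\delta r^2n/2$ for all disjoint $I,J$ with $|I|=r^2$ and $|J|=n$.
- (c) Over every field, every eigenspace of $H$ has dimension at most $r$.

Statements (a) and (b) follow from Chernoff's inequality and a union bound, since $r^2n\ge cN^{6/5}$.

For (c), suppose that $H-\lambda$ has nullity $t>r$. Choose a set $L$ of size $t$ whose complement $J$ makes $H_{JJ}-\lambda$ invertible. The Schur complement vanishes. So for distinct $i,j\in L$,

$$H_{iJ}\operatorname{adj}(H_{JJ}-\lambda)H_{Jj}-(D_{ij}+D_{ji}+1)\det(H_{JJ}-\lambda)=(\xi_{ij}+\xi_{ji}-1)\det(H_{JJ}-\lambda).$$

In every characteristic, the right side vanishes exactly when the pair is free.

Given the entries outside $L\times L$, the left sides are fixed integer polynomials in $\lambda$. By Lemma C.1, the set of free pairs in $L$ has at most $N^C$ possible values. Each has probability at most $(1-\delta)^{\binom t2}$. Hence (c) fails with probability at most

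$$\sum_{t>r}N^{t+C}(1-\delta)^{\binom t2}\le e^{-cr^2}.$$

From now on we condition on an $H$ that satisfies (a)–(c).

**Step 2: a counting bound.** Let $I,J$ be disjoint and nonempty. Let $X(\theta)$ and $Y(\theta)$ be fixed matrices of sizes $N\times|I|$ and $N\times|J|$. Their entries are integer polynomials in $d$ variables, with degrees at most $N^C$ and absolute coefficient sums at most $2^{N^C}$. Single subscripts select rows.

Consider the event that, for some field and some $\theta$, the matrices $X_I$ and $Y_J$ are invertible and $Y^TMX=0$. We claim that its probability is at most

$$N^{C(d+|I|^2)}(1-\delta^2)^{e(I,J)}. \tag{4}$$

Condition on all bits except those between $I$ and $J$. Form $M^\circ$ from $M$ by setting the rows in $I$ to zero and replacing the block $M_{JI}$ by $D_{JI}$. This matrix is now known. With $Z=(MX)_I$,

$$0=Y^TMX=Y_I^TZ+Y^TM^\circ X+Y_J^T\xi_{JI}X_I .$$

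Therefore

$$\operatorname{adj}(Y_J^T)\,\big(Y_I^TZ+Y^TM^\circ X\big)\operatorname{adj}(X_I)=-\det(Y_J)\det(X_I)\,\xi_{JI}.$$

Regard the entries of $Z$ as $|I|^2$ further variables. The left side is then a fixed matrix of integer polynomials, and its zero pattern specifies $\xi_{JI}$. Lemma C.1 leaves at most $N^{C(d+|I|^2)}$ values for $\xi_{JI}$. Each has probability at most $(1-\delta^2)^{e(I,J)}$, which proves the claim.

**Step 3: excluding a subspace.** Suppose that $U$ is a nonzero proper common invariant subspace. We may take the field to be algebraically closed. The annihilator $U^\perp$ under the standard bilinear form is also a common invariant subspace. So we may assume $k=\dim U\le N/2$. Both $U$ and $U^\perp$ are invariant under $H$.

*Case $k\le r^3$.* Let $p$ be the characteristic polynomial of $H$ on $U$, and put $K=p(H)$. This matrix is symmetric and vanishes on $U$. By (c), its nullity $t$ is at most $rk\le r^4$.

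Choose a set $L$ of size $t$ whose complement $J$ makes $K_{JJ}$ invertible. Take a nonzero $u\in U$. Since $u_J=-K_{JJ}^{-1}K_{JL}u_L$, we have $u_i\neq0$ for some $i\in L$.

Set $I=\{i\}$ and $X=\det(K_{JJ})\,u$. Let $Y$ consist of the columns of $K$ indexed by $J$. Both are polynomial in the coefficients of $p$ and the entries of $u_L$, so $d\le2r^4$. The matrices $X_I$ and $Y_J$ are invertible, and $Y^TMX=0$ because $Mu\in U$.

There are at most $N^{Cr^4}$ choices of $(k,L,i)$. By (a), $e(I,J)\ge\delta N/2-r^4$. Since $r^4\log N=o(N)$, the bound (4) gives total probability at most $e^{-cN}$.

*Case $k>r^3$.* On an invariant subspace of dimension $m$, the matrix $H$ has at most $r$ Jordan blocks per eigenvalue. Its minimal polynomial there has degree at least $m/r$, and some vector has that same minimal polynomial. We can thus find $u\in U$ and $y\in U^\perp$ for which

$$X=[u,Hu,\dots,H^{r^2-1}u]\qquad\text{and}\qquad[y,Hy,\dots,H^{2n-1}y]$$

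have independent columns.

Choose $I$ with $X_I$ invertible. Outside the rows $I$, the second matrix has rank at least $2n-r^2\ge n$. So $n$ of its columns form a matrix $Y$ with $Y_J$ invertible, for some $J$ disjoint from $I$. Again $Y^TMX=0$.

The parameters are the $2N$ entries of $u$ and $y$, and there are at most $8^N$ choices of index sets. By (b) and (4), the total probability is at most $\exp(CN\log N-cN^{6/5})$. ∎

### D. Uniqueness in Theorem V.1

Almost every $W$ is observable, by the remark after Theorem III.2. That theorem therefore covers part 2 when $\Delta>0$. Two cases remain: $k=4$ with any kernel, and $k=3$ with $\Delta=0$ and $\deg R\ge2$.

**Step 1: reduction to polynomials.** Let $\mathcal P$ be the space of complex polynomials of degree below $N$. Let $\mathcal P_0$ and $\mathcal P_1$ consist of those with value $0$ and $1$ at the origin. Put

$$\chi(a)=\det(I-aW),\qquad f_j=\chi h_j\in\mathcal P_1 .$$

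For observable $W$ the $f_j$ form a basis of $\mathcal P$, and

$$\frac{f_j(a)-\chi(a)}{a}=\sum_iW_{ij}f_i(a). \tag{5}$$

Thus $W$ is a smooth function of the $N^2$ real coefficients of $(\chi,f)$, on the open set where $f$ is a basis. A null set of pairs $(\chi,f)$ therefore gives a null set of networks.

For almost every pair, $\deg\chi=N$ and the fraction $G_1=\sum_jf_j/\chi$ is in lowest terms. If $c_k'=c_k$, then $G_1'=G_1$ by Lemma II.1. So $\chi$ divides $\chi'$, and hence $\chi'=\chi$.

Let $V\subseteq\mathbb C^k$ be the Zariski closure of the points $(\tilde A(\omega_1),\dots,\tilde A(\omega_k))$ with $\sum\omega_i=0$. Define

$$\varphi(g)=g(z_1)\cdots g(z_k)\big|_V,\qquad \Phi(f)=\sum_{j=1}^N\varphi(f_j)\quad\text{for }f\in\mathcal P_1^N.$$

These are polynomial maps into a finite-dimensional space of functions on $V$. The equality $c_k'=c_k$ now gives $\Phi(f')=\Phi(f)$.

A proper complex algebraic subset of $\mathcal P_1^N$ meets the real tuples in a null set. By Eq. (5), it therefore suffices to prove the following.

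> **Claim.** For $f$ outside a proper algebraic subset of $\mathcal P_1^N$, the equality $\Phi(f')=\Phi(f)$ implies that $f'$ is a permutation of $f$.

**Step 2: a criterion.** Let $T(f)=\sum_jd\varphi_{f_j}(\mathcal P_0)$ be the image of the derivative $d\Phi_f$. We show that the claim holds if some basis $e=(e_1,\dots,e_N)\in\mathcal P_1^N$ has two properties.

- (H1) $d\Phi_e$ is injective.
- (H2) There are finitely many pairs $(\Lambda,u)$, with $\Lambda$ a linear functional vanishing on $T(e)$ and $u\in\mathcal P_0$, for which the equations $\Lambda(d\varphi_g(u))=0$ have only the solutions $[e_1],\dots,[e_N]$ in the projective space of $\mathcal P$. Their Jacobian has rank $N-1$ at each solution.

By (H1), $T(f)$ has constant dimension near $e$. Each $\Lambda$ therefore extends to a holomorphic family $\Lambda_f$ that vanishes on $T(f)$. The points $[f_j]$ solve the perturbed equations.

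For $f$ near $e$ there are no other solutions. Compactness of projective space confines the solutions to small neighborhoods of the $[e_j]$, and the implicit function theorem allows at most one in each. Hence, for such $f$,

$$g\in\mathcal P_1,\quad d\varphi_g(\mathcal P_0)\subseteq T(f)\quad\Longrightarrow\quad g\in\{f_1,\dots,f_N\}. \tag{6}$$

The closure of the image of $\Phi$ is an irreducible variety, and by (H1) its dimension is $N(N-1)$. For $f$ outside a proper algebraic set, $\Phi(f)$ is a smooth point and $d\Phi_f$ is injective. The tangent space at $\Phi(f)$ is then $T(f)$. It contains $T(f')$ for every $f'$ with $\Phi(f')=\Phi(f)$.

If this $f$ is also near $e$, then Eq. (6) shows that every $f_j'$ is one of the $f_i$. Taking high-frequency limits shows that $V$ contains the line of points $(z,0,\dots,0)$, so $\sum f_j'=\sum f_j$. As the $f_i$ are independent, each occurs exactly once.

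The conclusion of the claim thus holds on a nonempty Euclidean open set. The set where it fails is constructible, by Chevalley's theorem. A Zariski dense constructible set is Euclidean dense. So the failure set lies in a proper algebraic subset, and the claim follows.

It remains to find $e$. In both cases we choose distinct nonzero *nodes* $a_1,\dots,a_N$ and set

$$e_i(z)=\prod_{j\ne i}(1-z/a_j).$$

The values $g(a_1),\dots,g(a_N)$ are coordinates on $\mathcal P$. Note that if $u\in\mathcal P_0$ vanishes at $N-1$ nodes, then it has $N$ roots and is zero.

**Step 3: order four, any kernel.** Choose real frequencies $\omega_1,\dots,\omega_N$. For indices $i,j,l$ not all equal, put

$$a_i=\tilde A(\omega_i),\qquad b_{ijl}=\tilde A(-\omega_i-\omega_j-\omega_l).$$

Then $(a_i,a_j,a_l,b_{ijl})\in V$. For almost every choice of frequencies:

- the $a_i$ are distinct and nonzero;
- no $b_{ijl}$ is zero or a node;
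- $b_{ijl}\ne b_{ijl'}$ whenever $i,j,l,l'$ are distinct.

Indeed, in each of these comparisons some frequency occurs on one side only, and the level sets of $\tilde A$ are null.

For (H1), suppose that $\sum_md\varphi_{e_m}(u_m)=0$ with $u_m\in\mathcal P_0$. Evaluate at $(a_i,a_i,a_j,b_{iij})$ with $j\ne i$. Only one term survives, and it gives

$$e_i(a_i)^2\,u_i(a_j)\,e_i(b_{iij})=0.$$

So $u_i(a_j)=0$ for all $j\neq i$, and $u_i=0$.

For (H2), take distinct $i,j,l$, and let $\Lambda$ be evaluation at $(a_i,a_j,a_l,b_{ijl})$. Each $e_m$ vanishes at two or more of these three nodes, so $\Lambda$ vanishes on $T(e)$. By interpolation, choose $u\in\mathcal P_0$ equal to one at a chosen coordinate of this point and zero at the other three. We obtain the equations

$$g(a_i)g(a_j)g(a_l)=0,\qquad g(a_i)g(a_j)g(b_{ijl})=0. \tag{7}$$

If $g(a_i)g(a_j)\ne0$ for some $i\neq j$, these equations give $g$ at least $2(N-2)\ge N$ roots, which is impossible. So $g$ is a multiple of some $e_i$. At $e_i$, the differential of the second equation in (7) is a nonzero multiple of the differential of $g(a_j)$. Varying $j\ne i$ gives rank $N-1$.

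**Step 4: order three, rational kernel of degree at least two.** Since $\deg R\ge2$, there is a disc on which a holomorphic function $\sigma$ satisfies $R(\sigma(s))=R(s)$ and $\sigma(s)\ne s$. This $\sigma$ is nonconstant. We show that the three functions

$$R(-s-t),\qquad R(-\sigma(s)-t),\qquad R(-\sigma(s)-\sigma(t)) \tag{8}$$

are distinct.

Adjacent functions in (8) differ, because a nonconstant rational function has no nonzero period. Suppose that the first and third agree. Comparing derivatives in $s$ and $t$ gives $\sigma'(s)=\sigma'(t)$, so $\sigma(s)=\alpha s+\beta$ with $\alpha\neq0$. Then

$$R(\alpha z+\beta)=R(z)=R(\alpha z-2\beta),$$

which forces $\beta=0$, and so $\alpha\ne1$. Multiplication by $\alpha$ permutes the poles of $R$, so they sum to zero. This is impossible, since they all have negative real part.

Now choose generic $s_1,\dots,s_N$ in the disc, and put $a_i=R(s_i)$. For each pair $i<j$, evaluate (8) at $(s_i,s_j)$ to get three distinct finite numbers $b_1,b_2,b_3$. None is zero or a node, since each varies with both $s_i$ and $s_j$. All three points $(a_i,a_j,b_\nu)$ lie in $V$, because a rational identity that holds for imaginary arguments holds for complex ones.

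At these points, $\sum_md\varphi_{e_m}(u_m)$ takes the values

$$e_i(a_i)u_i(a_j)\,e_i(b_\nu)+e_j(a_j)u_j(a_i)\,e_j(b_\nu),\qquad\nu=1,2,3. \tag{9}$$

The ratio $e_i/e_j$ is a Möbius function, so the vectors $(e_i(b_\nu))_\nu$ and $(e_j(b_\nu))_\nu$ are independent. If (9) vanishes for all pairs, then $u_i(a_j)=0$ whenever $i\ne j$. This proves (H1).

For (H2), choose a nonzero $(\gamma_1,\gamma_2,\gamma_3)$ that annihilates both vectors, and set $\Lambda(F)=\sum_\nu\gamma_\nu F(a_i,a_j,b_\nu)$. By (9), this functional vanishes on $T(e)$. Since $N\ge6$, there is $u\in\mathcal P_0$ with $u(a_i)=u(a_j)=0$ and $\sum_\nu\gamma_\nu u(b_\nu)=1$. Then

$$\Lambda(d\varphi_g(u))=g(a_i)g(a_j).$$

The equations $g(a_i)g(a_j)=0$ for $i<j$ have exactly the solutions $[e_i]$, with Jacobian of rank $N-1$ at each. ∎

### E. Nonuniqueness in Theorem V.1

*Order two.* Every $QWQ^T$ with $Q$ orthogonal and $Q\mathbf 1=\mathbf 1$ is stable and has the same $c_2$. For observable $W$, distinct $Q$ give distinct networks, since $Q$ is determined by $Qv_n=v_n'$. This family has dimension $(N-1)(N-2)/2>0$.

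*Orders two and three for the OU kernel.* Write $\tilde A(\omega)=\alpha/(\gamma+i\omega)$. If $\sum_{i\le k}\omega_i=0$, the values $z_i=\tilde A(\omega_i)$ satisfy $\sum_i1/z_i=k\gamma/\alpha$. They are therefore zeros of a nonzero real symmetric polynomial $F_k$ of degree one in each variable.

By Eq. (1), $c_k$ depends only on $\chi$ and on the class of $\sum_j\prod_if_j(z_i)$ modulo $F_k$. This polynomial is symmetric and has degree below $N$ in each variable. Its class lies in a real vector space of dimension at most

$$\binom{N+k-1}{k}-\binom{N+k-2}{k}=\binom{N+k-2}{k-1}.$$

Thus $(c_2,c_3)$ is a function of the value of a polynomial map from $\mathbb R^{N\times N}$ to a space of dimension at most

$$N+N+\binom{N+1}2=\frac{N(N+5)}2 .$$

Outside a null set this map has locally constant rank. There its fibers are locally manifolds of dimension at least $N^2-N(N+5)/2=N(N-5)/2$. Stability is an open condition, so the nearby points of each fiber are stable networks. ∎
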